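# Matching High-Probability Bounds for the Regularized Nyström Method under Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates an $n\times n$ Gram matrix $G$ from $c$ columns drawn independently with probabilities $p_i$. We determine how many columns the regularized approximation $C(W+\lambda I)^{-1}C^T$ needs in order to succeed with high probability, for every $G$, every $\lambda>0$, and every choice of the $p_i$. Let $\tau_i$ be the ridge leverage scores, and let the failure probability $\delta$ be small and at most $1/\sum_i\tau_i$. The standard sufficient condition is that $cp_i\gtrsim\tau_i\log(1/\delta)$ for all $i$. We replace it by the condition that, for each suitably normalized vector $f$ in the range of $G$,

$$cp_i\ \gtrsim\ \tau_i+f_i^2\log(1/\delta)$$

outside a set of indices on which $\sum f_i^2$ is small. This condition is sufficient and, when $c\ge\log(1/\delta)$, necessary, up to an additive $\epsilon$ in the quality of the approximation and a factor $\mathrm{poly}(1/\epsilon)$ in $c$.

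The main tool is a new lower bound for sums of random rank-one matrices, in which the logarithm of the dimension affects only one-dimensional marginals. We give two further consequences. With squared-column-norm sampling, $\Theta(\sqrt n/\theta^2)$ columns are necessary and sufficient in the worst case for spectral error $\theta\|G\|_F$, for small $\theta$ and constant success probability. This answers a question of Drineas and Mahoney. Also, the Bai–Yin lower bound on the least eigenvalue holds for isotropic vectors in $\mathbb R^m$ of length at most about $\sqrt m$ whose squared marginals satisfy a Lindeberg condition at the level $m/\log m$. This level is optimal.

## 1 Introduction

### 1.1 Background

Kernel methods represent $n$ data points by a symmetric positive semidefinite (SPSD) matrix $G$ that is often too large to form. The Nyström method [23] reads a matrix $C$ of $c$ random columns, extracts their intersection $W$ with the corresponding rows, and builds an approximation from $C$ and $W$ alone.

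Drineas and Mahoney [11] proved an error bound on the scale $\mathbf{Tr}(G)$ for points sampled according to their squared lengths. They closed with two questions about the sampling distribution. The first was whether sampling by the squared column norms of $G$ improves the scale to $\|G\|_F$. The second was what can be proved for quite different distributions, such as those favoring short data points. Both are cases of one problem: given a matrix and a distribution, how many columns are needed?

Later work gave sufficient conditions in terms of coherence [13] and ridge leverage scores [2, 1, 15]. For $\lambda>0$, these scores and their sum are

$$\tau_i=\left(G(G+\lambda I)^{-1}\right)_{ii},\qquad d_\lambda=\sum_{i=1}^n\tau_i .$$

If $cp_i\gtrsim\tau_i\log(d_\lambda/\delta)$ for all $i$, then the spectral error is $O(\lambda)$ with probability $1-\delta$. The logarithm is needed for some matrices, since sampling can reduce to collecting coupons. It is unnecessary for others, and these bounds do not tell the two cases apart.

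Sharper results are known in other settings. Precise formulas are available for sub-Gaussian sketches [10]. A fine analysis of general sampling distributions appears in [16], but it assumes logarithmic oversampling. Adaptive selection can reduce or remove the logarithm [4, 12], but then the columns no longer come from a prescribed distribution.

### 1.2 Summary of Main Result

We study the regularized approximation $\tilde G=C(W+\lambda I)^{-1}C^T$, as in [1], with $C$ and $W$ rescaled as in [11]. If all of $G$ were used, the error would be $\lambda G(G+\lambda I)^{-1}$. We therefore define the *quality* of a sample to be the largest $\gamma\in(0,1]$ such that

$$G-\tilde G\ \preceq\ \gamma^{-1}\lambda G(G+\lambda I)^{-1}. \tag{1}$$

The quality determines the spectral error to within $\lambda$: we will see that $\lambda/\gamma-\lambda\le\|G-\tilde G\|_2\le\lambda/\gamma$.

Fix a failure probability $\delta$, let $L=\log(1/\delta)$, and consider the ellipsoid

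$$\mathcal E=\{f\in\mathrm{range}(G):\ |f|^2+\lambda f^TG^+f\le1\}.$$

Call index $i$ *undersampled* for $f$ at budget $s$ if $sp_i\le\tau_i+Lf_i^2$. The *deficit* at budget $s$ is

$$\Delta(s)=\max_{f\in\mathcal E}\ \sum_{i:\ sp_i\le\tau_i+Lf_i^2}f_i^2 . \tag{2}$$

It is a deterministic, nonincreasing function of $s$.

Our main result, Theorem 3, is the following. Suppose that $\delta\le\min\{\epsilon/20,1/d_\lambda\}$ and $c\ge L$. Then the $\delta$-quantile of $\gamma$ lies between

$$1-\Delta(\epsilon^4c/K)-\epsilon\qquad\text{and}\qquad 1-\Delta(Kc/\epsilon^2)+\epsilon ,$$

where $K$ is an absolute constant. There is no assumption on $G$ or on the $p_i$, and no logarithmic gap between the bounds. The resulting error guarantee also holds for $CW^+C^T$. The converse concerns only the regularized method.

Since $\tau_i=\max_{f\in\mathcal E}f_i^2$, the standard condition pays the factor $L$ for the worst $f$ at each index separately. In (2), a single $f$ must be responsible for all the indices at once. To our knowledge, this is the first characterization of the sample size, up to constant factors, that covers every matrix and every distribution.

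### 1.3 Outline of the Paper

Sections 2 and 3 collect background from linear algebra and probability. Section 4 states and proves the bound for rank-one sums and the main theorem. Section 5 derives three consequences, and Section 6 lists what remains open.

## 2 Review of Relevant Linear Algebra

We write $|x|$ for the Euclidean length, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, $A^{(i)}$ for the $i$-th column, and $A^+$ for the Moore–Penrose inverse. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $A_k$ is a best rank-$k$ approximation. The relation $A\preceq B$ means that $B-A$ is SPSD. A random vector $x$ is *isotropic* if $\mathbf E[xx^T]=I$.

For a positive definite matrix $N$ and vectors $w,z$, define

$$J_N(w,z)=\frac{(w^Tz)^2}{1+w^TN^{-1}w}=\min_h\left\{h^TNh+\left(w^T(z+h)\right)^2\right\}. \tag{3}$$

The second equality follows from the Sherman–Morrison formula. Taking $h=-z$ shows that

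$$J_N(w,z)\le z^TNz. \tag{4}$$

## 3 Review of Random Sampling Methodology

### 3.1 Review of Bounds for the Least Eigenvalue

The results in this subsection are given for comparison and are not used in the proofs. Let $x_1,\dots,x_c$ be independent copies of an isotropic vector $x\in\mathbb R^m$. Either of the following conditions ensures that $\frac1c\sum_jx_jx_j^T\succeq\frac12I$ with probability $1-\delta$:

$$|x|^2\le\mu\quad\text{and}\quad c\gtrsim\mu\log(m/\delta), \tag{5}$$

$$\max_{|z|=1}\mathbf E(x^Tz)^4\le\kappa\quad\text{and}\quad c\gtrsim\kappa\,(m+\log(1/\delta)). \tag{6}$$

The first is the matrix Chernoff bound [20]. The second is due to Oliveira [18]; see also [19, 14]. Each multiplies a quantity that is at least $m$ by a factor that may be unbounded.

The closest earlier result to ours is Tropp's comparison theorem [21], in which the logarithm multiplies only a one-dimensional variance. That theorem reduces the problem to the least eigenvalue of a Gaussian matrix, which must then be estimated separately. The universality bounds of [5] require the summands to be small by a polylogarithmic factor.

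### 3.2 Review of Poisson Sampling

Let $\nu$ be a measure on $\mathbb R^m$ with finite total mass $|\nu|$. A *Poisson sample* from $\nu$ consists of a Poisson number, with mean $|\nu|$, of independent vectors $y_j$ with law $\nu/|\nu|$. Giving each $y_j$ an independent uniform arrival time $t_j\in[0,1]$ produces a Poisson process with intensity $dt\,\nu(dy)$.

If $|\nu|=(1-\alpha)c$, then the sample has more than $c$ points with probability at most $e^{-\alpha^2c/2}$. Outside this event, it may be taken to be a subset of $c$ independent draws.

For $\beta>0$ and $x\ge0$, let

$$\varphi(x)=\frac{1-e^{-\beta x}}{\beta}.$$

This function is increasing and concave, and

$$(1-\beta x/2)\,x\le\varphi(x)\le x,\qquad \omega\varphi(x)\le\varphi(\omega x)\quad\text{for }0\le\omega\le1. \tag{7}$$

We use the standard exponential martingale of a marked point process [6, Chapter VIII], together with Doob's maximal inequality.

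**Theorem 1** *Let $g_t(w)\ge0$ be predictable with respect to the Poisson process, and let*

$$Y_t=\int_0^t\!\!\int\varphi(g_r(w))\,\nu(dw)\,dr-\sum_{j:\ t_j\le t}g_{t_j}(y_j).$$

*Then $e^{\beta Y_t}$ is a martingale with mean one. In particular, $\mathbf{Pr}[\sup_{t\le1}Y_t>a]\le e^{-\beta a}$ for every $a>0$.*

## 4 Approximating a Gram Matrix

Section 4.1 states a bound for general sums of rank-one matrices, and Section 4.2 states the main theorem. We deduce the main theorem in Section 4.3 and prove the general bound in Section 4.4.

### 4.1 A Preliminary Bound for Sums of Rank-One Matrices

**Theorem 2** *Let $\{y_j\}$ be a Poisson sample from a finite measure $\nu$ on $\mathbb R^m$. Let $M$ be positive definite, let $\beta>0$ and $\alpha\in(0,1]$, and put*

$$\bar y=\frac{y}{\sqrt{1+y^TM^{-1}y}},\qquad \bar\Sigma=\int\bar y\bar y^T\,\nu(dy).$$

*Suppose that $\bar\Sigma\preceq I$, and that $H$ is a symmetric matrix with*

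$$z^THz\le\int\varphi\left((\bar y^Tz)^2\right)\nu(dy)\qquad\text{for every unit vector }z. \tag{8}$$

*Then, with probability at least $1-\alpha^{-1}\mathbf{Tr}(\bar\Sigma)\,e^{-\beta\alpha^3}$,*

$$\sum_jy_jy_j^T\ \succeq\ H-M-5\alpha I .$$

The right side of (8) equals $-\beta^{-1}\log\mathbf E\exp(-\beta\sum_j(\bar y_j^Tz)^2)$, which is the quantity in the scalar Chernoff bound for one fixed direction $z$. The theorem turns these scalar bounds into a bound in all directions at once. For fixed $\alpha$, the price in probability resembles a union bound over $\mathbf{Tr}(\bar\Sigma)\le m$ directions, whereas a net of the sphere has exponentially many. The other price is the shrinkage of $y$ to $\bar y$ and the subtraction of $M$. Section 5.3 shows that this second price is asymptotically exact for Gaussian vectors.

### 4.2 The Main Algorithm and the Main Theorem

Algorithm 1 uses the sampling and rescaling of [11], with a ridge in place of rank truncation.

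> **Data:** an $n\times n$ SPSD matrix $G$, probabilities $\{p_i\}_{i=1}^n$, an integer $c\ge1$, and $\lambda>0$.
>
> **Result:** an $n\times n$ matrix $\tilde G$.
>
> - Draw $i_1,\dots,i_c$ independently, with $\mathbf{Pr}[i_j=i]=p_i$.
> - Let $S$ be the $n\times c$ matrix whose $j$-th column is $e_{i_j}/\sqrt{cp_{i_j}}$.
> - Form $C=GS$ and $W=S^TGS$.
> - Return $\tilde G=C(W+\lambda I)^{-1}C^T$.
>
> **Algorithm 1:** The regularized Nyström method.

**Theorem 3** *Let $G\ne0$ be SPSD, let $\lambda>0$, and let $\{p_i\}$ be any probability distribution. Let $\epsilon\in(0,1]$ and $0<\delta\le\min\{\epsilon/20,1/d_\lambda\}$. Let $\gamma$ be the quality (1) of the output of Algorithm 1, and let $\Delta$ be the deficit (2) with $L=\log(1/\delta)$. Then, with probability at least $1-\delta$,*

$$\gamma\ \ge\ 1-\Delta\!\left(\frac{\epsilon^4c}{30000}\right)-\epsilon . \tag{9}$$

*In addition, if $c\ge L$, then with probability greater than $\delta$,*

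$$\gamma\ \le\ 1-\Delta\!\left(\frac{2500\,c}{\epsilon^2}\right)+\epsilon . \tag{10}$$

To read this as a statement about sample size, let $s^*(a)=\inf\{s:\Delta(s)\le a\}$. Any $c>30000\,s^*(a)/\epsilon^4$ gives quality at least $1-a-\epsilon$ with probability at least $1-\delta$. Conversely, if $c\ge L$ columns give quality above $1-a+\epsilon$ with that probability, then $c\ge\epsilon^2s^*(a)/2500$. We have not optimized the constants or the powers of $\epsilon$.

### 4.3 Proof of Theorem 3

Write $G=X^TX$, where $X\in\mathbb R^{m\times n}$ and $m=\mathrm{rank}(G)$. Define

$$u_i=(XX^T+\lambda I)^{-1/2}X^{(i)},\qquad B=\lambda(XX^T+\lambda I)^{-1},\qquad y_j=\frac{u_{i_j}}{\sqrt{cp_{i_j}}}.$$

Then

$$B+\sum_{i=1}^nu_iu_i^T=I. \tag{11}$$

The Gram matrix of the $u_i$ is $G(G+\lambda I)^{-1}$. Hence $|u_i|^2=\tau_i$, and $\mathcal E$ consists of the vectors $f$ with $f_i=u_i^Tz$ for some $|z|\le1$. The sum in (2) is upper semicontinuous in $z$ and does not decrease when $z$ is scaled up. Its maximum is therefore attained at a unit vector.

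**Lemma 1** *We have $\gamma=\min\{1,\lambda_{\min}(B+\sum_{j=1}^cy_jy_j^T)\}$ and*

$$\lambda/\gamma-\lambda\le\|G-\tilde G\|_2\le\lambda/\gamma .$$

*Moreover, for every $k\le\mathrm{rank}(W)$, with $\sigma_{k+1}(W)=0$ when $k=\mathrm{rank}(W)$,*

$$0\preceq G-CW^+C^T\preceq G-CW_k^+C^T\preceq\left(1+\frac{\sigma_{k+1}(W)}{\lambda}\right)(G-\tilde G). \tag{12}$$

*Proof:* Let $A=XSS^TX^T$. Since $C=X^T(XS)$ and $W=(XS)^T(XS)$, we have

$$G-\tilde G=\lambda X^T(A+\lambda I)^{-1}X,\qquad \lambda G(G+\lambda I)^{-1}=\lambda X^T(XX^T+\lambda I)^{-1}X .$$

As $X$ has full row rank, (1) is equivalent to $A+\lambda I\succeq\gamma(XX^T+\lambda I)$. This gives the formula for $\gamma$.

The upper bound on the spectral error follows from (1). If that error equals $a\lambda$, then $XX^T\preceq a(A+\lambda I)$. Thus $\gamma\ge1/(1+a)$, which is the lower bound.

Finally, let $P_k$ be the projection onto the top $k$ eigenvectors of $A$. As in [11, Lemma 1], $G-CW_k^+C^T=X^T(I-P_k)X$. The matrix $I-P_k$ decreases with $k$ and is at most $(\lambda+\sigma_{k+1}(W))(A+\lambda I)^{-1}$. This proves (12). ◇

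**Proof of (9).** Set

$$\alpha=\epsilon/10,\qquad s=\alpha^4c/3,\qquad \beta=3L/\alpha^3 ,$$

so that $s$ is the budget in (9). For a unit vector $z$, let $f_i=u_i^Tz$, and let $\mathcal G$ be the set of indices with $sp_i>\tau_i+Lf_i^2$. By (2) and (11),

$$\sum_{i\in\mathcal G}f_i^2\ \ge\ 1-z^TBz-\Delta(s). \tag{13}$$

Suppose first that $c<4L/\alpha^2$. The left side of (13) is then at most $s/L\le\alpha$. Hence $B\succeq(1-\Delta(s)-\alpha)I$, and (9) holds for every sample.

Now let $c\ge4L/\alpha^2$. We apply Theorem 2 with $M=\alpha I$ and with $\nu$ equal to $(1-\alpha)c$ times the law of $y_1$. By (11), $\bar\Sigma\preceq I$ and $\mathbf{Tr}(\bar\Sigma)\le d_\lambda$. For $i\in\mathcal G$, the vector $y=u_i/\sqrt{cp_i}$ satisfies

$$y^TM^{-1}y\le\frac{s}{\alpha c}\le\alpha,\qquad \beta(y^Tz)^2\le\frac{\beta s}{cL}=\alpha .$$

By (7),

$$\int\varphi\left((\bar y^Tz)^2\right)\nu(dy)\ \ge\ (1-\alpha)^3\sum_{i\in\mathcal G}f_i^2\ \ge\ \sum_{i\in\mathcal G}f_i^2-3\alpha .$$

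Together with (13), this verifies (8) for $H=(1-\Delta(s)-3\alpha)I-B$.

The conclusion of Theorem 2 fails with probability at most $d_\lambda\delta^3/\alpha\le\delta/2$. The Poisson sample has more than $c$ points with probability at most $e^{-\alpha^2c/2}\le\delta^2\le\delta/2$. Outside these two events,

$$B+\sum_{j=1}^cy_jy_j^T\succeq(1-\Delta(s)-9\alpha)I ,$$

and (9) follows from Lemma 1. ◇

**Proof of (10).** An index can be undersampled for two reasons. The indices where $f_i^2$ is large are all missed with probability well above $\delta$. The samples where $\tau_i$ is large are long vectors, and a small change of the test direction cancels their contribution.

Let $K=2500/\epsilon^2$ and $s=Kc$, and write $\Delta=\Delta(s)$. We may assume $\Delta\ge\epsilon$, since otherwise (10) always holds. Choose a unit vector $z$ such that $f_i=u_i^Tz$ attains the maximum in (2). Every undersampled index lies in one of the sets

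$$\mathcal I_1=\{i:sp_i\le2\tau_i\},\qquad \mathcal I_2=\{i:sp_i\le2Lf_i^2\}. \tag{14}$$

The probability $\pi$ of $\mathcal I_2$ is at most $2L/s\le2/K$. Thus the event $\Omega$ that no sampled index lies in $\mathcal I_2$ has probability

$$(1-\pi)^c\ge e^{-2\pi c}\ge\delta^{4/K}.$$

All expectations below are conditional on $\Omega$. Under this conditioning the trials remain independent, and index $i$ has probability at most $(1+4/K)p_i$. In particular, $c\,\mathbf E[y_jy_j^T]\preceq2I$.

Define

$$h_j=\mathbf 1[i_j\in\mathcal I_1]\,\frac{y_jy_j^Tz}{|y_j|^2},\qquad h=\sum_{j=1}^ch_j .$$

If $i_j\in\mathcal I_1$, then $|y_j|^2\ge K/2$. Hence $c\,\mathbf E|h_j|^2\le4/K$. Also, $c\,\mathbf Eh_j=Qz$ for a matrix $Q$ with $0\preceq Q\preceq(4/K)I$. By independence, both $\mathbf E|h|^2$ and $\mathbf E|h-h_j|^2$ are at most $4/K+16/K^2\le5/K$.

We test the sampled matrix on $z-h$. By construction,

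$$y_j^T(z-h)=\mathbf 1[i_j\notin\mathcal I_1]\,y_j^Tz-y_j^T(h-h_j).$$

Lemma 1 and the triangle inequality give $\sqrt\gamma\,|z-h|\le\sqrt\xi+\sqrt\zeta$, where

$$\xi=z^TBz+\sum_{j:\ i_j\notin\mathcal I_1}(y_j^Tz)^2,\qquad \zeta=h^TBh+\sum_{j=1}^c\left(y_j^T(h-h_j)\right)^2 .$$

Since $\gamma\le1$ and $|z|=1$, it follows that $\sqrt\gamma\le\sqrt\xi+\sqrt\zeta+|h|$.

No undersampled index contributes to $\xi$, so (11) gives $\mathbf E\xi\le1-\Delta+4/K$. Since $y_j$ is independent of $h-h_j$, we have $\mathbf E\zeta\le5/K+10/K$. Minkowski's inequality now yields

$$\sqrt{\mathbf E\gamma}\ \le\ \sqrt{1-\Delta}+\frac{2+\sqrt{15}+\sqrt5}{\sqrt K}\ \le\ \sqrt{1-\Delta}+0.18\,\epsilon .$$

Thus $\mathbf E\gamma\le1-\Delta+\epsilon/2$. By Markov's inequality and $1-\Delta+\epsilon\le1$, the bound (10) has conditional probability at least $\epsilon/2$.

Its unconditional probability is therefore at least $\frac\epsilon2\delta^{4/K}$. This exceeds $\delta$, because

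$$\delta^{1-4/K}\le\frac{\epsilon}{20}\left(\frac{20}{\epsilon}\right)^{4/K}\le\frac{\epsilon}{20}\,e^{80/(K\epsilon)}<\frac\epsilon2 .$$

This completes the proof of Theorem 3. ◇

### 4.4 Proof of Theorem 2

We reveal the sample over time and maintain a matrix that stays below the partial sum. This is the lower barrier method of Batson, Spielman, and Srivastava [4], which was applied to independent samples in [19, 7, 24]. Matrix-valued barriers appear in [9], and a martingale analysis of a resolvent with a moving regularizer appears in [8].

Two features of our argument appear to be new. First, the barrier slows down along any vector that has become ineffective, so it can never be crossed. It is then enough to bound the fraction of time for which each vector is ineffective. Second, we bound that fraction using a potential defined by maximizing over the unit ball. Its fluctuations are controlled by (8), however close the barrier comes.

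**The barrier.** For a positive definite $N$, define

$$\omega_N(y)=\min\left\{1,\ \frac{1+y^TM^{-1}y}{1+y^TN^{-1}y}\right\},\qquad V(N)=H-\int(1-\omega_N(y))\,\bar y\bar y^T\,\nu(dy).$$

We claim that

$$z^TV(N)z\ \le\ \int\varphi(J_N(y,z))\,\nu(dy)\qquad\text{whenever }|z|\le1. \tag{15}$$

By the last inequality in (7), hypothesis (8) extends from the unit sphere to the unit ball. With $x=(\bar y^Tz)^2$ and $\omega=\omega_N(y)$, (7) also gives

$$\varphi(x)-(1-\omega)x\ \le\ \omega\varphi(x)\ \le\ \varphi(\omega x).$$

Since $\omega x\le J_N(y,z)$, integrating proves (15). Combining (15) with (4) and (7), we obtain

$$V(N)\preceq|\nu|\,N. \tag{16}$$

Define a process $N_t$ with $N_0=M$. At each arrival time $t_j$, add $y_jy_j^T$ to it. Between arrivals, let it follow

$$\frac{d}{dt}N_t=\alpha I-V(N_t).$$

The map $V$ is bounded. It is locally Lipschitz on the positive definite cone, because $(1-\eta)N\preceq N'\preceq(1+\eta)N$ implies $|\omega_{N'}(y)-\omega_N(y)|\le\eta$ for all $y$. By (16), $e^{|\nu|t}N_t$ is nondecreasing in the order $\preceq$. Hence the process is uniquely defined on $[0,1]$ and satisfies $N_t\succeq e^{-|\nu|}M$.

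For each vector $y$, let

$$\ell(y)=\int_0^1\left(1-\omega_{N_t}(y)\right)dt\ \in[0,1].$$

Integrating the dynamics and using $N_1\succeq0$, we obtain, for every realization,

$$\sum_jy_jy_j^T\ \succeq\ H-M-\alpha I-\int\ell(y)\,\bar y\bar y^T\,\nu(dy). \tag{17}$$

Lemma 3 below shows that $\mathbf{Pr}[\ell(y)>3\alpha]\le e^{-\beta\alpha^3}$ for each fixed $y$. Let

$$Z=\int\mathbf 1[\ell(y)>3\alpha]\,|\bar y|^2\,\nu(dy).$$

By Fubini's theorem, $\mathbf EZ\le\mathbf{Tr}(\bar\Sigma)e^{-\beta\alpha^3}$. Since $\bar\Sigma\preceq I$, the integral in (17) is at most $(3\alpha+Z)I$. By Markov's inequality, $Z\le\alpha$ with the probability stated in Theorem 2, and the theorem follows.

It remains to bound $\ell(y)$. The next lemma introduces the potential.

**Lemma 2** *Fix $b\in\mathbb R^m$. For positive definite $N$, let*

$$F(N)=\max_{|z|\le1}\left\{2b^Tz-z^TNz\right\},$$

*and let $z_N$ be the unique maximizer. Then:*

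1. *$0\le F(N)\le b^TN^{-1}b$, with equality on the right if $|z_N|<1$.*
2. *$F$ is continuously differentiable, and its derivative in a symmetric direction $E$ is $-z_N^TEz_N$.*
3. *$F(N+ww^T)\le F(N)-J_N(w,z_N)$ for every $w$.*

*Proof:* The objective is strictly concave, vanishes at $z=0$, and has unconstrained maximum $b^TN^{-1}b$. An interior maximizer is also the unconstrained maximizer. This proves the first claim.

For the second, evaluating each objective at the other's maximizer gives

$$-z_N^TEz_N\ \le\ F(N+E)-F(N)\ \le\ -z_{N+E}^TEz_{N+E}.$$

The map $N\mapsto z_N$ is continuous by uniqueness and compactness, so the claim follows.

For the third, let $z_N+h$ lie in the unit ball. By first-order optimality, the objective for $N$ at this point is at most $F(N)-h^TNh$. The objective for $N+ww^T$ is therefore at most

$$F(N)-h^TNh-\left(w^T(z_N+h)\right)^2 .$$

Now apply (3). ◇

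**Lemma 3** *For every fixed $y\in\mathbb R^m$, we have $\mathbf{Pr}[\ell(y)>3\alpha]\le e^{-\beta\alpha^3}$.*

*Proof:* Since $\ell(0)=0$, assume $y\neq0$. Use Lemma 2 with $b=\alpha y/\sqrt{y^TM^{-1}y}$, so that $F(M)\le\alpha^2$. Write $z_t=z_{N_t}$, and let $g_t(w)=J_{N_{t-}}(w,z_{t-})$, which is predictable.

Between arrivals, Lemma 2 and (15) give

$$\frac d{dt}F(N_t)=z_t^TV(N_t)z_t-\alpha|z_t|^2\ \le\ \int\varphi(g_t(w))\,\nu(dw)-\alpha|z_t|^2 .$$

At time $t_j$, the potential drops by at least $g_{t_j}(y_j)$. With $Y_t$ as in Theorem 1, we conclude that

$$F(N_t)+\alpha\int_0^t|z_r|^2\,dr\ \le\ \alpha^2+Y_t . \tag{18}$$

With probability at least $1-e^{-\beta\alpha^3}$, we have $Y_t\le\alpha^3$ for all $t\le1$. Assume that this event holds. Both terms on the left of (18) are nonnegative, so each is at most $\alpha^2(1+\alpha)$.

The bound on the second term shows that the times with $|z_t|=1$ have total length at most $\alpha(1+\alpha)\le2\alpha$. At every other time, Lemma 2 and the bound on the first term give

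$$\frac{y^TN_t^{-1}y}{y^TM^{-1}y}=\frac{F(N_t)}{\alpha^2}\le1+\alpha ,$$

and so $\omega_{N_t}(y)\ge1-\alpha$. Hence $\ell(y)\le2\alpha+\alpha$. ◇

## 5 Discussion Section

### 5.1 Relationship to Leverage Score Bounds

The deficit can be bounded by the analogues of the two parameters in (5) and (6). The products that appear there are then replaced by a sum.

**Corollary 1** *Suppose that all $p_i>0$ and that $0<\delta\le\min\{1/80,1/d_\lambda\}$. Let*

$$\mu=\max_i\frac{\tau_i}{p_i},\qquad \kappa=\max_{f\in\mathcal E}\sum_{i=1}^n\frac{f_i^4}{p_i}.$$

*There is an absolute constant $K$ such that, if $c\ge K(\mu+\kappa\log(1/\delta))$, then with probability at least $1-\delta$,*

$$0\preceq G-CW^+C^T\preceq G-\tilde G\preceq2\lambda G(G+\lambda I)^{-1}.$$

*Proof:* Let $s\ge\max\{2\mu,8\kappa L\}$. An undersampled index satisfies $sp_i\le2Lf_i^2$, and hence $f_i^2\le2Lf_i^4/(sp_i)$. Thus $\Delta(s)\le2\kappa L/s\le1/4$. Apply (9) with $\epsilon=1/4$, and then (12). ◇

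We always have $\kappa\le\mu$, since $f_i^2\le\tau_i$ and $|f|\le1$. The corollary therefore contains the usual bound. For ridge leverage score sampling, $\mu=d_\lambda$, and $O(d_\lambda)$ columns suffice whenever $\kappa=O(d_\lambda/\log d_\lambda)$ and $\delta$ is polynomially small in $d_\lambda$.

As an example, take the kernel $(1+x^Tx')^q$ on the cube $\{-1,1\}^r$, with $q=\lfloor r/10\rfloor$ and uniform sampling. The range of $G$ is the space of polynomials of degree at most $q$, and its dimension $m$ lies between $10^q$ and $2^r$. Symmetry gives $\mu=d_\lambda\le m$, and Bonami's inequality [17, Chapter 9] gives $\kappa\le9^q=o(m/\log m)$. So $O(m)$ columns suffice for every $\lambda$, with failure probability $O(1/m)$. In the limit $\lambda\to0$, condition (5) asks for order $m\log m$ columns. Condition (6) asks for at least order $2^qm$, as indicators of subcubes show.

### 5.2 Relationship to the Questions of Drineas and Mahoney

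The first question of [11] asks whether column-norm sampling gives additive error $\theta\|G\|_F$ with a number of columns independent of $n$. The answer is negative, and the correct number in the spectral norm is $\Theta(\sqrt n/\theta^2)$. The lower bound adapts a family of matrices used by Wang and Zhang [22].

**Corollary 2** *Let $p_i=|G^{(i)}|^2/\|G\|_F^2$, and let $\theta,\eta\in(0,1)$. There is an absolute constant $K$ such that, if $c\ge K(\sqrt n+\log(1/\eta))/\theta^2$, then with probability at least $1-\eta$,*

$$\|G-CW^+C^T\|_2\le\theta\|G\|_F .$$

*Conversely, let $n\ge6$ and $\theta\le1/8$. There is an $n\times n$ SPSD matrix $G$ such that, if $c\le\sqrt{n-1}/(128\theta^2)$, then with probability at least $1/2$,*

$$\|G-CW_k^+C^T\|_2>\|G-G_k\|_2+\theta\|G\|_F\qquad\text{for every }k\ge2 .$$

*Proof:* Let $\lambda=\theta\|G\|_F/2$, $\delta=\eta/(80n)$, and $s=256(\sqrt n+L)/\theta^2$. Since $G(G+\lambda I)^{-1}\preceq G/\lambda$, every index set $\mathcal I$ and every $f\in\mathcal E$ satisfy

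$$\sum_{i\in\mathcal I}f_i^2\ \le\ \frac{\|G_{\mathcal I\mathcal I}\|_2}{\lambda}\ \le\ \frac2\theta\Big(\sum_{i\in\mathcal I}p_i\Big)^{1/2}. \tag{19}$$

In particular, $\tau_i\le2\sqrt{p_i}/\theta$. Each index in the set $\mathcal I_1$ of (14) therefore has $p_i\le16/(s\theta)^2$. The undersampled indices have total probability at most

$$\frac{16n}{s^2\theta^2}+\frac{2L}s\le\frac{\theta^2}{64}.$$

By (19), $\Delta(s)\le1/4$. Since $d_\lambda\le n$, we may apply (9) with $\epsilon=1/4$, which gives $\gamma\ge1/2$. Lemma 1 then bounds the error by $2\lambda=\theta\|G\|_F$.

For the converse, let $r=n-1$ and $G'=I_r+r^{-1/2}\mathbf 1\mathbf 1^T$, so that $\|G'\|_F^2\le4r$. Let $G$ be the direct sum of $G'$ and one nonnegative scalar, chosen so that $\|G\|_F=\sqrt r/(4\theta)$. Each trial picks a column of $G'$ with probability at most $64\theta^2$. By Markov's inequality, with probability at least $1/2$ the number $j$ of distinct such columns is at most $\sqrt r$.

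On the unsampled indices of $G'$, the matrix $G-CW^+C^T$ is the Schur complement $I_{r-j}+(\sqrt r+j)^{-1}\mathbf 1\mathbf 1^T$. Its spectral norm is

$$\frac{r+\sqrt r}{\sqrt r+j}\ \ge\ \frac{\sqrt r+1}{2}\ >\ 1+\frac{\sqrt r}4 .$$

For $k\ge2$ we have $\|G-G_k\|_2\le1$, and by (12) truncating $W$ cannot decrease the error. ◇

The second question of [11] concerns other distributions, such as those inversely proportional to the squared lengths. Theorem 3 gives matching bounds on the regularized approximation error for each of them. It does not address their use for identifying outliers.

### 5.3 Relationship to the Bai–Yin Law

Suppose that $x\in\mathbb R^m$ has independent standard Gaussian entries and that $m/c\to\rho\in(0,1)$. Then the least eigenvalue of the sample covariance matrix tends to $(1-\sqrt\rho)^2$ [3]. The lower bound was extended to dependent coordinates in [7, 24], assuming uniformly integrable squared marginals and a condition on projections of large rank or on quadratic forms. Theorem 2 needs only a condition on $|x|$ and a much weaker condition on the marginals.

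**Corollary 3** *For each $m$, let $x_1,\dots,x_c$ be independent copies of an isotropic vector $x\in\mathbb R^m$, where $m/c\to\rho\in(0,1)$. Suppose that for every $\eta>0$,*

$$\sup_{|z|=1}\mathbf E\left[(x^Tz)^2\,\mathbf 1\Big[(x^Tz)^2>\frac{\eta m}{\log m}\ \text{ or }\ |x|^2>(1+\eta)m\Big]\right]\to0 . \tag{20}$$

*Then, for every $\epsilon>0$, with probability tending to one,*

$$\lambda_{\min}\Big(\frac1c\sum_{j=1}^cx_jx_j^T\Big)\ge(1-\sqrt\rho)^2-\epsilon .$$

*Proof:* Fix $\alpha\in(0,1)$. Apply Theorem 2 with $\nu$ equal to $(1-\alpha)c$ times the law of $y=x/\sqrt c$, and with

$$M=(\sqrt\rho-\rho)I,\qquad \beta=2\alpha^{-3}\log m .$$

Take $\eta=\alpha^4$. Outside the event in (20), and for large $m$, we have $\beta(y^Tz)^2\le2\alpha$ and

$$\frac1{1+y^TM^{-1}y}\ge(1-\alpha)(1-\sqrt\rho)-o(1).$$

By (7) and (20), condition (8) holds with $H=(1-\sqrt\rho-3\alpha-o(1))I$. The least eigenvalue is therefore at least $(1-\sqrt\rho)^2-8\alpha-o(1)$, except with probability at most $1/(\alpha m)+e^{-\alpha^2c/2}$. Choose $\alpha<\epsilon/8$. ◇

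For instance, (20) holds if $|x|^2=m$ and $\sup_{|z|=1}\mathbf E(x^Tz)^4=o(m/\log m)$. This covers the vector of multilinear monomials of degree at most $q$ in the example of Section 5.1.

The level $m/\log m$ cannot be raised by any factor $a_m\to\infty$. To see this, let $m$ be a power of two. Split the coordinates into blocks of equal size $b$, where $b=o(\log m)$ and $a_mb/\log m\to\infty$. Let $x$ be supported on one uniformly random block, with independent entries $\pm\sqrt{m/b}$ there. Then $x$ is isotropic, $|x|^2=m$, and $\mathbf E(x^Tz)^4\le3m/b$ for unit $z$, so the relaxed version of (20) holds. However, $c=o((m/b)\log(m/b))$. With probability tending to one, some block is never sampled and the least eigenvalue is zero.

## 6 Conclusion

We have characterized, up to constant factors at each fixed accuracy, the number of columns that the regularized Nyström method needs under an arbitrary sampling distribution. The characterization applies to small failure probabilities $\delta\le1/d_\lambda$ and to sample sizes $c\ge\log(1/\delta)$. Leverage scores account for a cost with no logarithm. The logarithm is paid only where a single vector of $\mathcal E$ concentrates on rarely sampled points.

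Two problems remain open. The first is to find a matching characterization at constant failure probability, where one would need to count how many essentially different vectors of $\mathcal E$ can fail. The second is to find a converse for the unregularized approximation $CW^+C^T$. The deficit cannot supply one: if $m=\mathrm{rank}(G)$ and the data are in general position, then any $m$ distinct columns recover $G$ exactly, however ill-conditioned $W$ may be.
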